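# Residual-based inference with many covariates: a statistical–computational gap under lattice assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies a quantile of the errors in a linear regression with $p$ isotropic log-concave covariates. The errors are independent of the covariates and have mean zero, finite variance and a uniformly continuous density. If $p^3\log^8n=o(n)$, an estimator and an empirical likelihood exist that behave as they do for fixed $p$. Our main result is that, under hardness assumptions for lattice problems, such procedures cannot be computed in polynomial time in most of this range. For normal covariates and $p$ any small power of $n$, a polynomial-time estimator that is root-$n$ consistent at every such density would give a polynomial-time quantum algorithm for the approximate shortest vector problem. If there is no such algorithm, the critical dimension for polynomial-time estimation is $n^{s/(1+s)}$ for densities that are Hölder of order $0<s<1/2$. Beyond it, the quantile of the least squares residuals has the best exponent available in polynomial time. Without a Hölder condition, and under a nearly exponential hardness assumption, the critical dimension is $(\log n)^{1+o(1)}$.

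**AMS subject classifications:** Primary 62G05; secondary 62G20, 62J05, 68Q17.

**Keywords and phrases:** Central estimator, estimated constraints, residual empirical process, continuous learning with errors.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with
$$Y=\alpha+\beta^\top X+\varepsilon .$$
The dimension $p=p_n$ of $X$, the law of $X$ and the coefficients may change with $n$. The distribution function $F$ of $\varepsilon$ is fixed. We want to estimate its $\gamma$-quantile $\theta$, for a given rational $\gamma$ in $(0,1)$, under the following conditions.

**(X)** The vector $X$ has a log-concave density, mean zero and identity dispersion matrix, and $p=O(n^a)$ for some $a<1$.

**(F)** The error is independent of $X$ and has mean zero and finite variance. Its density $f$ is uniformly continuous, and $\{f>0\}$ is an interval.

Write $\mathcal F_0$ for the densities allowed by (F), and $\mathcal F_s$, $0<s<1$, for those that are also Hölder of order $s$. Set
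$$\theta_n^*=\theta-\frac1n\sum_{j=1}^n\Big(\frac{\mathbf 1[\varepsilon_j\le\theta]-\gamma}{f(\theta)}+\varepsilon_j\Big).$$
In the terminology of Peng and Schick (2018 [16]), an estimator is *central* if it equals $\theta_n^*+o_P(n^{-1/2})$. This is how the sample quantile of the centered errors behaves, and that quantile would be available if $\beta$ were known.

For fixed $p$ and under (F), Section 7 of [16] builds an empirical likelihood with an estimated constraint, proves its uniform local asymptotic normality, and obtains central estimators. One of them is the $\gamma$-quantile $\tilde\theta$ of the least squares residuals, which is recommended there on the basis of simulations. These results rest on expansions of Koul (1969 [12]) and Müller, Schick and Wefelmeyer (2007 [15]). Growing dimensions were treated, for smooth densities, by Portnoy (1986 [17]), Mammen (1996 [14]) and Chen and Lockhart (2001 [6]).

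We ask how far the theory of [16] extends under its own weak condition (F). Two upper bounds serve as benchmarks.

**Theorem 1.1.** *Suppose (X) and (F) hold and $f\in\mathcal F_s$ with $0\le s<1/2$. Then*
$$\tilde\theta=\theta_n^*+O_P\big((p/n)^{(1+s)/2}\big)+o_P(n^{-1/2}).$$
*Thus $\tilde\theta$ is central if $p=o(n^{s/(1+s)})$.*

**Theorem 1.2.** *There is an estimator $\hat\theta$ which, under (X) and (F), satisfies*
$$\hat\theta=\theta_n^*+O_P\big((p/n)^{3/4}\log^2n\big)+o_P(n^{-1/2}).$$
*Thus $\hat\theta$ is central if $p^3\log^8n=o(n)$. It can be computed in polynomial time if $p\le\log n/\log\log n$.*

The estimator $\hat\theta$ searches through exponentially many slopes. Our main result says that no polynomial-time method can replace this search.

By an *algorithm* we mean a randomized Turing machine that reads binary digits of its real inputs. *Polynomial time* refers to $n$ and to the lengths of the integer parts of the inputs. We shall use the *continuous learning with errors* problem (CLWE) of Bruna, Regev, Song and Tang (2021 [5]). In dimension $k$ one observes pairs $(\xi_j,z_j)$ with independent standard normal vectors $\xi_j$ in $\mathbb R^k$, and must decide between two cases.

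*Case 0.* The $z_j$ are uniform on $[0,1)$ and independent of each other and of the vectors.

*Case 1.* One has $z_j=\sqrt k\,w^\top\xi_j+e_j$ modulo 1, with a hidden uniformly distributed unit vector $w$ and independent $N(0,1/64)$ variables $e_j$.

The *advantage* of an algorithm is the difference between its probabilities of answering 1 in the two cases. Here are our hardness assumptions.

**(H1)** No polynomial-time quantum algorithm approximates the length of the shortest nonzero vector in every $k$-dimensional lattice within a factor $k(\log k)^{O(1)}$.

**(H2)** For no $\delta<1$ does an algorithm with running time $\exp(O(k^\delta))$ have an advantage for CLWE that is bounded away from zero for large $k$.

Assumption (H1) is a standard worst-case assumption of lattice cryptography, see Regev (2009 [18]). Assumption (H2) is a quantitative conjecture, consistent with the algorithms known to us.

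We say that an estimator *has rate $r_n$ at $f$* if its error is $O_P(r_n)$ when $X$ is standard normal and $\alpha=0$, for every sequence of slopes with $|\beta|\le1$. No uniformity in $f$ is required.

**Theorem 1.3.**

*(a) Suppose (H1) holds. Let $0\le s<1$ and $p=\lceil n^a\rceil$ with a rational $a$ in $(0,1)$. Then there is an $f$ in $\mathcal F_s$ at which no polynomial-time estimator has a rate $n^{-\kappa}$ with $\kappa>(1-a)(1+s)/2$.*

*(b) Suppose (H2) holds. Let $p_n=o(n)$ be computable in polynomial time and satisfy $p_n\ge(\log n)^c$ for some $c>1$ and all large $n$. Then there is an $f$ in $\mathcal F_0$ at which no polynomial-time estimator has rate $n^{-1/2}$.*

For $s<1/2$ and $a>s/(1+s)$, the exponent in (a) is the one attained by $\tilde\theta$. So under (H1) the estimator recommended in [16] has the best exponent among polynomial-time estimators, while $\hat\theta$ has a strictly better one. For $s/(1+s)<a<1/3$, central estimators exist, but no polynomial-time estimator is even root-$n$ consistent throughout $\mathcal F_s$. The table summarizes this, with $\iota>0$ arbitrarily small.

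| Densities | Central in polynomial time | No root-$n$ rate in polynomial time | Central without a time limit |
|---|---|---|---|
| $\mathcal F_0$ | $p\le\log n/\log\log n$ | $p\approx n^\iota$ under (H1); $p\ge(\log n)^{1+\iota}$ under (H2) | $p^3\log^8n=o(n)$ |
| $\mathcal F_s$, $0<s<1/2$ | $p=o(n^{s/(1+s)})$ | $p\approx n^{s/(1+s)+\iota}$ under (H1) | $p^3\log^8n=o(n)$ |

The lower bounds are conditional and are proved for normal covariates. We claim no gap for $s\ge1/2$, and we do not prove that the last column is optimal.

The idea behind Theorem 1.3 is as follows. Least squares residuals are blurred on the scale $(p/n)^{1/2}$. A ripple in $f$ with a slightly shorter period $h$ can move $\theta$ by about $h^{1+s}$. To see the ripple one needs $\beta^\top X_j$ modulo $h$, and this resembles CLWE. The obstacle is that a regression sample also shows $\beta^\top X_j$ without reduction modulo $h$, up to noise, and CLWE does not supply this information. We spread the hidden vector over all $p$ coordinates and make it a summand of the posterior uncertainty about $\beta$. The responses can then be simulated without knowing it.

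Reductions have been used for statistical lower bounds at least since Berthet and Rigollet (2013 [2]). CLWE was applied to Gaussian mixtures in [5] and by Gupte, Vafa and Vaikuntanathan (2022 [9]), and to periodic link functions by Song, Zadik and Bruna (2021 [19]). Padding, random rotations and periodically modulated normal laws come from this literature. Splitting a normal conditional law is a known way of handling leakage in cryptography, see Brakerski and Döttling (2020 [4]) and Kim, Lee, Seo and Song (2023 [11]).

Computational thresholds for estimating the *slope* under irregular noise are studied by Diakonikolas, Gao, Kane, Lafferty and Pensia (2025 [8]) and by Compton and Schramm (2026 [7]). Our target is a scalar with a root-$n$ theory, in a model without sparsity or contamination, and $n$ may be an arbitrarily high power of $p$. We know of no earlier computational lower bound for it.

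Section 2 expands residual-based quantiles and proves Theorem 1.1. Section 3 constructs $\hat\theta$. Section 4 states the same gap for empirical likelihood. Section 5 contains the reduction, and Section 6 derives a general lower bound from which the negative results follow.

## 2. Residual-based quantiles in the presence of many covariates

In this section and the next we assume (X) and (F). We write $\|\cdot\|$ for the supremum norm and $C$ for constants that may depend on $f$. Note that $\|f\|$ is finite and $f(\theta)$ is positive. Set
$$\ell=\log n,\qquad \rho=\ell\,(p/n)^{1/2}.$$

We use two facts about log-concave laws. First, for a unit vector $v$, the variable $v^\top X$ has a log-concave density bounded by 1, and each of its moments is bounded by a constant depending only on the order (Lovász and Vempala, 2007 [13], Section 5). Second, if $p=o(n)$, the operator-norm distance between the sample dispersion matrix and the identity tends to zero in probability (Adamczak, Litvak, Pajor and Tomczak-Jaegermann, 2010 [1]). Hence the least squares slope $\tilde\beta$ satisfies
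$$|\tilde\beta-\beta|=O_P((p/n)^{1/2}).\tag{2.1}$$

Let $F_n$ be the empirical distribution function of the errors. For $v$ in $\mathbb R^p$ put
$$H_{n,v}(t)=\frac1n\sum_{j=1}^n\mathbf 1[\varepsilon_j-v^\top X_j\le t],\qquad H_v(t)=E F(t+v^\top X),\qquad B_v=H_v-F .$$

**Lemma 2.1.** *With probability tending to one, the inequalities*
$$|(H_{n,v}-H_v)(t+\Delta)-(F_n-F)(t)|\le C\ell\,(p/n)^{3/4},\tag{2.2}$$
$$|(F_n-F)(t+y)-(F_n-F)(t)|\le C\big((|y|\ell/n)^{1/2}+\ell/n\big)\tag{2.3}$$
*hold for all $|v|\le2\rho$, all $|\Delta|\le\rho$ and all real $t$ and $y$.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005 [3], Theorem 5.1). Suppose the logarithm of the $2n$-th shatter coefficient of a class of sets is $O(d\ell)$ with $d\ge1$. Then, with probability tending to one, every set $A$ of the class satisfies
$$|P_n(A)-P(A)|\le C\big((P(A)d\ell/n)^{1/2}+d\ell/n\big).$$
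Intervals, with $d=1$, give (2.3). For (2.2) take the two set differences of $\{\varepsilon-v^\top X\le t+\Delta\}$ and $\{\varepsilon\le t\}$. They are differences of half-spaces in $\mathbb R^{p+1}$, so $d=p$ will do. Their probabilities are at most $\|f\|E|v^\top X+\Delta|\le3\|f\|\rho$. $\square$

For a slope $b$, let $\hat F_b$ be the empirical distribution function of the centered residuals $Y_j-\bar Y-b^\top(X_j-\bar X)$.

**Lemma 2.2.** *Let $b$ be an estimator with $P(|b-\beta|\le2\rho)\to1$ and $\|B_{b-\beta}\|=o_P(1)$. Then*
$$d_n:=\|\hat F_b-F_n-\bar\varepsilon f\|\le\|B_{b-\beta}\|+O_P\big(\ell\,(p/n)^{3/4}\big)+o_P(n^{-1/2}),$$
*and $\hat F_b^{-1}(\gamma)=\theta_n^*+O_P(d_n)+o_P(n^{-1/2})$.*

*Proof.* With $v=b-\beta$ and $\Delta=\bar\varepsilon-v^\top\bar X$, we have $\hat F_b(t)=H_{n,v}(t+\Delta)$. Since $E|\bar X|^2=p/n$, we get $\Delta=\bar\varepsilon+O_P(\ell p/n)=o_P(\rho)$. As $f$ is bounded and uniformly continuous and $\rho\to0$,
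$$H_v(t+\Delta)-H_v(t)=\Delta(f(t)+o_P(1))$$
uniformly in $t$. The first claim now follows from (2.2).

In particular $Q=\hat F_b^{-1}(\gamma)$ converges to $\theta$ in probability. The jumps of $\hat F_b$ are at most $1/n+2d_n$, so
$$\gamma=F_n(Q)+\bar\varepsilon f(Q)+O(d_n+1/n).$$
By asymptotic equicontinuity of the empirical process,
$$F_n(Q)=F_n(\theta)+(f(\theta)+o_P(1))(Q-\theta)+o_P(n^{-1/2}).$$
Solving for $Q$ gives the second claim. $\square$

PROOF OF THEOREM 1.1. Since $v^\top X$ is centered, $\|B_v\|\le CE|v^\top X|^{1+s}\le C|v|^{1+s}$. Apply Lemma 2.2 with $b=\tilde\beta$ and use (2.1). The term $\ell(p/n)^{3/4}$ is of smaller order than $(p/n)^{(1+s)/2}$, because $s<1/2$ and $p=O(n^a)$. $\square$

## 3. On the choice of the slope

By Lemma 2.2 we need a slope with a small bias $B_{b-\beta}$. A wrong slope convolves $F$ with another law and thereby smooths it. We therefore select the slope whose residual distribution function is roughest. This is similar in spirit to the minimization of residual dispersion by Jaeckel (1972 [10]). The next inequality shows that, within a narrow band of frequencies, the bias is bounded by the loss of amplitude.

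**Lemma 3.1.** *Let $T$ be bounded and twice continuously differentiable, with $\|h^2T''+T\|\le\|T\|/4$ for some $h>0$. Let $W$ be a centered random variable with a log-concave density, and put $\bar T(t)=ET(t+W)$. Then*
$$\|\bar T-T\|\le4608\,(\|T\|-\|\bar T\|).$$

*Proof.* We may assume $h=1$ and $\|T\|=1$, so that $\|T''\|\le5/4$. Let $m$ be the minimum of 1 and the standard deviation of $W$. Taylor's formula and the trivial bound give
$$\|\bar T-T\|\le2m^2.\tag{3.1}$$

On the set $\{T>1/2\}$ we have $T''<-1/4$. Each component of this set is therefore a bounded interval on which $T$ has a unique maximizer. Let $\mathcal U$ consist of those maximizers $u$ with $T(u)\ge3/4$. For such a $u$ and $|y|\le1/2$, we have $T(u+y)\ge3/4-5/32>1/2$. Thus distinct points of $\mathcal U$ are more than 1 apart. Moreover,
$$1-T(y)\ge\tfrac18\min\{\operatorname{dist}(y,\mathcal U)^2,1\},\qquad y\in\mathbb R.\tag{3.2}$$
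This is clear if $T(y)<3/4$. Otherwise it follows from $T''<-1/4$ on the component containing $y$.

The density of $W$ is unimodal and bounded by $1/m$. The sum of its values over any translate of $\mathcal U$ is at most $2/m+1\le3/m$. Indeed, except for one point on each side of the mode, each value is at most the integral over the adjacent unit interval in the direction of the mode. Hence
$$P(\operatorname{dist}(t+W,\mathcal U)\le m/12)\le1/2$$
for every $t$, and (3.2) yields $1-\bar T(t)\ge m^2/2304$. The same argument applies to $-T$. Thus $1-\|\bar T\|\ge m^2/2304$, and (3.1) completes the proof. $\square$

For a function $\chi$ write $\chi_h(y)=\chi(y/h)/h$. Given a rational $q>1$, let $\chi$ have an explicit, even, infinitely differentiable Fourier transform that equals 1 on $[-1,1]$ and 0 outside $[-q,q]$. Put $\psi=\chi_{1/q}-\chi$. This Schwartz function integrates to zero, and its Fourier transform vanishes unless $1\le|\omega|\le q^2$.

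**Lemma 3.2.** *If $q$ is close enough to 1, then for every $h>0$ and every $F$ the function $T=F*\psi_h$ satisfies $\|h^2T''+T\|\le\|T\|/4$.*

*Proof.* Let $\delta=q^2-1<1/3$. Fix a smooth even function $\zeta$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Let $K$ have Fourier transform
$$(1-\omega^2)\big[\zeta((\omega-1)/\delta)+\zeta((\omega+1)/\delta)\big].$$
Then $\psi''+\psi=\psi*K$, and hence $h^2T''+T=T*K_h$. In the variable $x=(\omega-1)/\delta$, the first summand is $-(2\delta x+\delta^2x^2)\zeta(x)$, and the second is its mirror image. Translating or dilating a Fourier transform does not change the $L_1$-norm of the underlying function. Thus $\int|K|=O(\delta)$, which is at most $1/4$ for small $\delta$. $\square$

Fix such a $q$. Let $h_i=\ell^{-5}q^{-i}$, and let $I=O(\ell)$ be the first index with $h_I\le1/n$. Our criterion is
$$S(b)=\sum_{i=0}^{I-1}\|\hat F_b*\psi_{h_i}\|.$$
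Put $\nu=\ell^{-2}n^{-1/2}$. Let $\mathcal N$ consist of the points of a cubic grid with spacing $\nu p^{-1/2}$ that lie within distance $\rho$ of $\tilde\beta$. Let $\hat\beta$ maximize $S$ over $\mathcal N$ up to an error $1/n$, and set $\hat\theta=\hat F_{\hat\beta}^{-1}(\gamma)$.

PROOF OF THEOREM 1.2. Put $\eta=\ell^2(p/n)^{3/4}+\ell^{-1}n^{-1/2}$. We work on the event on which (2.2), (2.3) and $|\tilde\beta-\beta|\le\rho/2$ hold. Its probability tends to one.

Since $\psi$ integrates to zero, (2.3) gives $\|(F_n-F)*\psi_{h_i}\|\le C\nu$ for all $i$. The function $\hat F_{\beta+v}$ is a translate of $H_{n,v}$, and translation does not affect $S$. Thus (2.2) yields
$$\sup_{|v|\le2\rho}\Big|S(\beta+v)-\sum_{i<I}\|H_v*\psi_{h_i}\|\Big|\le C\eta .\tag{3.3}$$
Define
$$D(v)=\sum_{i<I}\big(\|F*\psi_{h_i}\|-\|H_v*\psi_{h_i}\|\big).$$
The set $\mathcal N$ contains a point $\beta+v_0$ with $|v_0|\le\nu$. For it $\|B_{v_0}\|\le C\nu$, and so $D(v_0)\le C\ell\nu\le C\eta$. By (3.3) and the choice of $\hat\beta$, the vector $\hat v=\hat\beta-\beta$ satisfies $D(\hat v)\le C\eta$.

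For every $v$ we have the decomposition
$$B_v=B_v*\chi_{h_0}+\sum_{i<I}B_v*\psi_{h_i}+(B_v-B_v*\chi_{h_I}).$$
The first term is bounded by $C|v|^2/h_0$, because $\|(F*\chi_{h_0})''\|\le C/h_0$ and $v^\top X$ is centered. The sum is bounded by $4608\,D(v)$, by Lemmas 3.1 and 3.2 with $W=v^\top X$. The last term is bounded by $C/n$, because $B_v$ is Lipschitz with constant $\|f\|$. Therefore
$$\|B_{\hat v}\|\le C(\ell^7p/n+\eta+1/n)=O(\eta).\tag{3.4}$$
Lemma 2.2 now gives the expansion.

It remains to bound the running time. A comparison of volumes shows that $\mathcal N$ has at most $(C\rho/\nu)^p=(C\ell^3\sqrt p)^p$ points. This is polynomial in $n$ if $p\le\ell/\log\ell$. The function $\hat F_b*\psi_{h_i}$ is an average of $n$ translates of a rescaled Schwartz function given by an explicit Fourier integral. Its Lipschitz constant is $O(n)$, and it is $O(n^{-2})$ at distance more than $n$ from all residuals. So $S(b)$ can be evaluated with the required accuracy on a grid of polynomial size. $\square$

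## 4. Empirical likelihood and tests

Let $\hat\varepsilon_j$ be the centered residuals based on $\hat\beta$. Let $\hat f$ be their kernel density estimator, with the triangular kernel and bandwidth $1/\log n$. We insert these into the empirical likelihood of [16],
$$\hat{\mathcal R}_n(\vartheta)=\sup\Big\{\prod_{j=1}^nn\pi_j:\ \pi_j\ge0,\ \sum_{j=1}^n\pi_j=1,\ \sum_{j=1}^n\pi_j\hat u_j(\vartheta)=0\Big\},$$
where $\hat u_j(\vartheta)=\mathbf 1[\hat\varepsilon_j\le\vartheta]-\gamma+\hat f(\vartheta)\hat\varepsilon_j$. Set $u_j=\mathbf 1[\varepsilon_j\le\theta]-\gamma+f(\theta)\varepsilon_j$.

The theory of [16] rests on an expansion of the statistic $L_n=-2\log\hat{\mathcal R}_n$. It states that, for every finite $C$,
$$\sup_{|t|\le C}\big|L_n(\theta+n^{-1/2}t)-(U_n-At)^\top W^{-1}(U_n-At)\big|=o_P(1),\qquad U_n\Rightarrow N(0,W).\tag{4.1}$$
Here $A$ is a fixed nonzero vector and $W$ is a fixed positive definite matrix.

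**Theorem 4.1.** *Suppose (X) and (F) hold and $p^3\log^8n=o(n)$. Then $-2\log\hat{\mathcal R}_n$ satisfies (4.1) with $U_n=n^{-1/2}\sum_ju_j$, $W=Eu_1^2$ and $A=-f(\theta)$. In particular, its value at $\theta$ has a limiting chi-square distribution with one degree of freedom.*

*Proof.* Write $T_j(t)=\hat u_j(\theta+n^{-1/2}t)$. By Theorem 8.1 of [16], which is stated for triangular arrays, it suffices that uniformly in $|t|\le C$
$$\max_j|T_j(t)|=o_P(n^{1/2}),\qquad \frac1n\sum_jT_j(t)^2=W+o_P(1),$$
$$n^{-1/2}\sum_jT_j(t)=U_n-At+o_P(1).$$
The residuals sum to zero, so the last left-hand side equals $n^{1/2}(\hat F_{\hat\beta}(\theta+n^{-1/2}t)-\gamma)$. Its expansion follows from (3.4), Lemma 2.2 and asymptotic equicontinuity.

Next, $E|X|^{12}\le Cp^6$ gives $\max_j|X_j|=O_P(n^{1/12}p^{1/2})$. Hence
$$M_n=\max_j|\hat\varepsilon_j-\varepsilon_j|=O_P(n^{-1/12}\log n).$$
Thus $\hat f$ differs by $O(M_n\log^2n)=o_P(1)$ from the kernel estimator based on the errors, and so is uniformly consistent. The indicators in $T_j(t)$ and $u_j$ can differ only if $|\varepsilon_j-\theta|\le M_n+Cn^{-1/2}$. It follows that $n^{-1}\sum_j(T_j(t)-u_j)^2=o_P(1)$ uniformly in $|t|\le C$. This implies the first two requirements. $\square$

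**Theorem 4.2.** *Assume the setting of Theorem 1.3(a) with $a>s/(1+s)$, or that of Theorem 1.3(b). Then $f$ can be chosen so that, in addition, no statistic $L_n(\vartheta)$ computable in polynomial time satisfies (4.1) for standard normal $X$, $\alpha=0$ and every sequence of slopes with $|\beta|\le1$.*

So in this range no choice of a fixed number of estimated constraints gives an empirical likelihood that is both tractable and satisfies (4.1) throughout the model.

We treat estimators and empirical likelihoods together by means of tests. A *test* is an algorithm that receives the sample and a rational number $\vartheta$, and either accepts or rejects. Its running time may also be polynomial in the length of $\vartheta$. We say it has *resolution $r_n$ at $f$* if there are positive integers $M$ and $N$ such that, for standard normal $X$, $\alpha=0$, all $|\beta|\le1$ and all $n\ge N$,
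$$\begin{aligned}P(\text{reject }\vartheta)&\le1/3&&\text{if }|\vartheta-\theta|<r_n/M,\\ P(\text{reject }\vartheta)&\ge2/3&&\text{if }Mr_n<\vartheta-\theta<2Mr_n.\end{aligned}\tag{4.2}$$

**Lemma 4.1.** *Let $r_n$ be computable in polynomial time. A polynomial-time estimator with a rate $o(r_n)$ at $f$ yields a polynomial-time test with resolution $r_n$ at $f$. A polynomial-time statistic that satisfies (4.1) in the sense of Theorem 4.2 yields one with resolution $n^{-1/2}$.*

*Proof.* In the first case, reject if $\vartheta$ is further than $r_n$ from the estimate, and take $M=2$.

In the second case, reject if $L_n(\vartheta)$ exceeds a rational number above the $0.9$-quantile of the limit law of $L_n(\theta)$. If $n^{1/2}(\vartheta_n-\theta)\to t$, then $L_n(\vartheta_n)$ has a noncentral chi-square limit with noncentrality $t^2A^\top W^{-1}A$. For large $M$, the limiting rejection probability is below $1/3$ for $|t|\le1/M$ and above $2/3$ for $t\ge M$.

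In both cases the limits hold along every sequence of slopes, so a subsequence argument provides $N$. $\square$

## 5. From lattice problems to regression

The main result of [5] is the following. Let $\gamma_0\ge2\sqrt k$ and $0<\beta_0<1$, with $\gamma_0/\beta_0$ polynomially bounded in $k$. Consider pairs $(y,\ \gamma_0w^\top y+e\bmod1)$ with $y\sim N(0,I_k/(2\pi))$, $e\sim N(0,\beta_0^2/(2\pi))$ and a common uniform unit vector $w$. Suppose a polynomial-time algorithm distinguishes such pairs, with non-negligible advantage, from pairs with an independent uniform second component. Then a polynomial-time quantum algorithm approximates the length of the shortest vector in every $k$-dimensional lattice within a factor $(k/\beta_0)(\log k)^{O(1)}$.

Our version of CLWE has $\gamma_0=\sqrt{2\pi k}$ and $\beta_0=\sqrt{2\pi}/8$, so this result applies.

Call a sequence $k_n$ *hard* if no algorithm that runs in time polynomial in $n$, on $n$ pairs of dimension $k_n$, has an advantage bounded away from zero for large $n$.

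**Lemma 5.1.** *Under (H1), the sequence $\lceil n^\iota\rceil$ is hard for each rational $\iota$ in $(0,1)$. Under (H2), the sequence $\lceil(\log n)^c\rceil$ is hard for each rational $c>1$.*

*Proof.* Both sequences take every large integer value. Given $k$, run a supposed algorithm with the least $n$ for which $k_n=k$. Its running time is polynomial in $k$ in the first case, which contradicts (H1) by the quoted result. In the second case it is $\exp(O(k^{1/c}))$, which contradicts (H2). $\square$

Let $\mathcal D$ be the set of densities of sums $\sigma V+R$. Here $\sigma>0$ is rational and $V$ is standard normal. The variable $R$ is independent of $V$, has mean zero, and takes finitely many rational values with rational probabilities.

Let $g$ be the density of $e_1$ modulo 1, viewed as a smooth, positive, even function of period 1. Let $\Lambda(y)=(1-|y|)_+$. For $f$ in $\mathcal D$, $\lambda$ in $[0,1]$ and real $c$, define
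$$h=\frac\sigma8\Big(\frac p{nk}\Big)^{1/2},\qquad f_{n0}=f*\Lambda_h,\qquad f_{n1}(y)=f_{n0}(y)\Big[1-\lambda+\lambda g\Big(\frac{y-c}h\Big)\Big].\tag{5.1}$$

**Theorem 5.1.** *Fix $f$ in $\mathcal D$. Let $k<p$, $p\to\infty$ and $p=o(n)$, and let $k,p,\lambda,c$ be computable from $n$ in polynomial time. Then $f_{n0}$ and $f_{n1}$ are densities with mean zero. Moreover, there is a polynomial-time algorithm that turns $n$ CLWE pairs of dimension $k$ into $n$ pairs $(X_j,Y_j)$ with the following property. In Case $i$, for $i=0,1$, their law is within total variation distance $o(1)$ of the law of a regression sample with standard normal covariates in $\mathbb R^p$, error density $f_{ni}$, intercept 0 and a slope drawn from $N(0,\sigma^2I_p/n)$.*

As usual, this refers to any prescribed polynomial number of digits of the output.

*Proof.* We first describe the algorithm in exact arithmetic. Put $\tau=\sigma/(4\sqrt n)$, so that $h^2k=\tau^2p/4$. In Case 0, let $w$ be a uniform unit vector independent of the input. The algorithm never uses $w$.

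*Step 1: dilution.* Independently for each $j$, replace $z_j$ by a fresh uniform variable with probability $1-\lambda$. Afterwards, in Case $i$,
$$z_j=\sqrt k\,w^\top\xi_j+\eta_j\pmod1 .$$
The $\eta_j$ are independent of each other and of $(w,\xi_1,\dots,\xi_n)$. Their density on $[0,1)$ is $g_0=1$ in Case 0 and $g_1=1-\lambda+\lambda g$ in Case 1.

*Step 2: spreading the hidden vector.* Draw independently a uniformly distributed orthogonal $p\times p$ matrix $O$, a chi-square variable $\Gamma$ with $p$ degrees of freedom, and standard normal vectors $\xi_j'$ in $\mathbb R^{p-k}$. Compute
$$\zeta=\tau(\Gamma-p/4)_+^{1/2},\qquad X_j=O\binom{\xi_j}{\xi'_j},\qquad G_j=c+hz_j+\zeta\xi'_{j1}.$$
For the analysis only, define
$$\beta_*=O\,(h\sqrt k\,w^\top,\zeta,0,\dots,0)^\top .$$
Then $\beta_*^\top X_j=h\sqrt k\,w^\top\xi_j+\zeta\xi'_{j1}$, and so
$$G_j=\beta_*^\top X_j+c+h\eta_j\pmod h.\tag{5.2}$$

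Given $(O,\Gamma,w)$, the $X_j$ are independent and standard normal. Hence the matrix $\mathbb X$ with rows $X_j^\top$, the vector $\beta_*$ and the sequence $(\eta_j)$ are mutually independent. The law of $\beta_*$ is rotation invariant, and $|\beta_*|^2=\tau^2\Gamma$ unless $\Gamma<p/4$. This exception has probability $o(1)$.

The remaining steps use only $\mathbb X$, the residues (5.2) and fresh randomness. At a cost $o(1)$ in total variation, we may therefore assume that $\beta_*$ is exactly $N(0,\tau^2I_p)$.

*Step 3: hiding it in the posterior.* The operator norm of $\mathbb X$ is at most $3\sqrt n$ with probability tending to one, and we restrict attention to this event. Consider the Bayesian model
$$b\sim N(0,\sigma^2I_p/n),\qquad Y^\circ\mid b\sim N(\mathbb Xb,\sigma^2I_n).\tag{5.3}$$
In it the posterior law of $b$ is $N(\mu,\Sigma)$, with
$$\mu=(nI_p+\mathbb X^\top\mathbb X)^{-1}\mathbb X^\top Y^\circ,\qquad\Sigma=\sigma^2(nI_p+\mathbb X^\top\mathbb X)^{-1}.$$
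The eigenvalues of $\Sigma$ are at least $\sigma^2/(10n)$, which exceeds $\tau^2$. So the algorithm can draw
$$Y^\circ\sim N\big(0,\sigma^2(I_n+\mathbb X\mathbb X^\top/n)\big),\qquad\text{and then}\qquad\beta_1\sim N(\mu,\Sigma-\tau^2I_p).$$

Again for the analysis only, define $\beta=\beta_1+\beta_*$. The vector $\beta_*$ is independent of $(\mathbb X,Y^\circ,\beta_1)$. Given $(\mathbb X,Y^\circ)$, the law of $\beta$ is therefore $N(\mu,\Sigma)$. Also, given $\mathbb X$, the vector $Y^\circ$ has the marginal law of (5.3). Thus, given $\mathbb X$, the pair $(\beta,Y^\circ)$ has exactly the joint law (5.3). This means that
$$Y_j^\circ=\beta^\top X_j+\sigma V_j,\tag{5.4}$$
where, given $\mathbb X$, the slope is $N(0,\sigma^2I_p/n)$ and the $V_j$ are standard normal, independent of each other and of $\beta$. The $\eta_j$ remain independent of $(\mathbb X,\beta,V_1,\dots,V_n)$.

*Step 4: random rounding.* Draw independent copies $R_j$ of $R$ and independent uniform variables $\omega_j$ on $[0,1]$. Put $G_j'=G_j+\beta_1^\top X_j$, and output $X_j$ together with
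$$Y_j=G_j'+h\Big\lfloor\frac{Y_j^\circ+R_j-G_j'}h+\omega_j\Big\rfloor .$$
This rounds $x=Y_j^\circ+R_j$ to the grid $G_j'+h\mathbb Z$, choosing the grid point $y$ with probability $\Lambda((y-x)/h)$. Such rounding preserves the mean.

By (5.2), the grid equals $\beta^\top X_j+c+h(\eta_j+\mathbb Z)$. By (5.4), the difference $\varepsilon_j=Y_j-\beta^\top X_j$ is then the random rounding of $\sigma V_j+R_j$ to the grid $c+h(\eta_j+\mathbb Z)$. Hence the $\varepsilon_j$ are independent, identically distributed, centered, and independent of $(\mathbb X,\beta)$. For bounded measurable $\varphi$, writing $y_m(u)=c+h(u+m)$,
$$\begin{aligned}E\varphi(\varepsilon_1)&=\int f(x)\sum_{m\in\mathbb Z}\int_0^1\varphi(y_m(u))\,\Lambda\Big(\frac{y_m(u)-x}h\Big)g_i(u)\,du\,dx\\&=\int\varphi(y)\,(f*\Lambda_h)(y)\,g_i\Big(\frac{y-c}h\Big)\,dy .\end{aligned}$$
So their density is $f_{ni}$, as required.

*Precision.* The algorithm uses arithmetic, square roots, and standard sampling. It inverts, factorizes or orthogonalizes matrices whose condition numbers are polynomially bounded with probability tending to one. All of this can be done to polynomially many digits in polynomial time. The arguments of the integer parts in Step 4 and the coordinates of the output have bounded densities. Hence, with sufficiently many working digits, the prescribed digits of the output agree with those of the exact construction outside an event of probability $o(1)$. $\square$

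## 6. A general lower bound

Theorem 5.1 applies near every density in $\mathcal D$. This allows a category argument, which produces a density that does not depend on $n$.

Fix $s$ in $[0,1)$ and consider the norm
$$\|f\|_*=\int(1+y^2)|f(y)|\,dy+\|f\|+\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^s}.$$
The closure of $\mathcal D$ in this norm is complete. It contains every Schwartz density with mean zero. Indeed, such a density is the limit of its convolutions with centered normal laws. These are limits of finite normal mixtures with rational parameters, and the mixtures can be recentered.

Let $\mathcal K_s$ consist of the everywhere positive members of the closure. Positivity on a compact interval is an open condition. Thus $\mathcal K_s$ is a $G_\delta$ subset of a complete metric space, and hence a Baire space. It is contained in $\mathcal F_s$, the set $\mathcal D$ is dense in it, and $\theta$ is a continuous function on it.

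**Theorem 6.1.** *Let $k_n$, $p_n$ and $r_n$ be computable in polynomial time. Suppose $k_n$ is hard, $k_n<p_n$ for large $n$, $p_n\to\infty$, $p_n=o(n)$, and*
$$1/n\le r_n=o\Big(\Big(\frac{p_n}{nk_n}\Big)^{(1+s)/2}\Big).$$
*Then the densities at which some polynomial-time test has resolution $r_n$ form a meagre subset of $\mathcal K_s$.*

*Proof.* There are countably many tests and countably many pairs $(M,N)$. Fix a polynomial-time test and a pair, and let $E$ be the set of densities in $\mathcal K_s$ for which (4.2) holds with them. It suffices to show that $E$ is nowhere dense.

The set $E$ is closed. Indeed, the conditions on $\vartheta$ in (4.2) are strict, $\theta$ is continuous, and for fixed $n$, $\beta$ and $\vartheta$ the rejection probability is $L_1$-continuous in the density.

Suppose $E$ has an interior point. Then it has one, say $f$, in $\mathcal D$. Let $\theta$ be its quantile. Define
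$$G(x)=\int_0^x(g(u)-1)\,du .$$
This function is odd and has period 1, so it has a bounded primitive. Also
$$G(1/4)\ge P(0\le e_1\le1/4)-1/4>0 .$$

Let $h$ and $f_{n0}$ be as in (5.1), and let $\theta_{n0}$ be the $\gamma$-quantile of $f_{n0}$. Numerical integration and bisection give, in polynomial time, a rational $\vartheta_n$ within $n^{-2}$ of $\theta_{n0}$. Define $f_{n1}$ by (5.1) with
$$c=\vartheta_n-\frac h4,\qquad\lambda=\frac{3Mr_n}{2hG(1/4)} .$$
The assumption on $r_n$ gives $\lambda=o(h^s)$. In particular $\lambda\le1$ for large $n$.

Both $f_{n0}$ and $f_{n1}$ are positive Schwartz densities with mean zero, so they belong to $\mathcal K_s$. As $h\to0$, we have $\|f_{n0}-f\|_*\to0$. The difference $f_{n1}-f_{n0}$ is bounded in absolute value by $C\lambda f_{n0}$ and has Lipschitz constant $O(\lambda/h)$. Therefore
$$\|f_{n1}-f_{n0}\|_*=O(\lambda h^{-s})\to0 .$$
Thus both densities belong to $E$ for large $n$.

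Let $F_{ni}$ be their distribution functions, and let $\theta_{n1}$ be the $\gamma$-quantile of $f_{n1}$. Since $\|f_{n0}'\|$ and $\int|f_{n0}''|$ are bounded, two integrations by parts give
$$F_{n1}(t)-F_{n0}(t)=\lambda h\Big[G\Big(\frac{t-c}h\Big)f_{n0}(t)+O(h)\Big]$$
uniformly in $t$. At $t=\theta_{n0}$ this reads
$$F_{n1}(\theta_{n0})-\gamma=\lambda h\,G(1/4)f(\theta)(1+o(1)).$$
Both quantiles converge to $\theta$, and $f_{n1}$ converges to $f$ uniformly. The mean value theorem now yields
$$\theta_{n0}-\theta_{n1}=\tfrac32Mr_n(1+o(1)).$$
Because $n^{-2}=o(r_n)$, we have for large $n$
$$|\vartheta_n-\theta_{n0}|<r_n/M,\qquad Mr_n<\vartheta_n-\theta_{n1}<2Mr_n .$$

Given $n$ CLWE pairs of dimension $k_n$, apply the algorithm of Theorem 5.1 and run the test on its output with the value $\vartheta_n$. The random slope satisfies $P(|\beta|>1)\le\sigma^2p_n/n\to0$. By (4.2), the test rejects with probability at most $1/3+o(1)$ in Case 0 and at least $2/3-o(1)$ in Case 1. This contradicts the hardness of $k_n$. $\square$

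PROOF OF THEOREMS 1.3 AND 4.2. For (a), let $\kappa'$ be rational with $(1-a)(1+s)/2<\kappa'<1$. Choose a rational $\iota$ in $(0,a)$ such that $(1-a+\iota)(1+s)/2<\kappa'$. By Lemma 5.1, Theorem 6.1 applies with $k_n=\lceil n^\iota\rceil$ and $r_n=n^{-\kappa'}$. Take $f$ in $\mathcal K_s$ outside the union of the resulting meagre sets over all such $\kappa'$.

Suppose a polynomial-time estimator had a rate $n^{-\kappa}$ at $f$ with $\kappa>(1-a)(1+s)/2$. By Lemma 4.1 it would give a test with resolution $n^{-\kappa'}$ for some admissible $\kappa'<\kappa$. This is excluded by the choice of $f$. If $a>s/(1+s)$, then $\kappa'=1/2$ is admissible, and the second part of Lemma 4.1 gives Theorem 4.2.

For (b), take rational numbers $c'>1$ and $\delta>0$ with $c'+2\delta<c$. Apply Theorem 6.1 with $s=0$ and $k_n=\lceil(\log n)^{c'}\rceil$, once with $r_n=n^{-1/2}(\log n)^\delta$ and once with $r_n=n^{-1/2}$. Take $f$ outside both meagre sets and use Lemma 4.1. $\square$

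**Remark 6.1.** A constant estimator is exact at densities whose quantile equals that constant. Theorem 6.1 shows that such successes are exceptional: under (H1) or (H2), respectively, the conclusions of Theorems 1.3 and 4.2 hold at all densities in $\mathcal K_s$ outside a meagre set.

**Remark 6.2.** The lower bounds hold although the intercept and the law of the covariates are known. They therefore apply to every larger model that contains this one, such as partly linear, additive or single-index models with $p$ covariates. They also apply to the intercept $\alpha+\theta$ of the conditional $\gamma$-quantile function.
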